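# How Far Non-Conservative Generalization Can Go: Closed Rotations of the Simplex ETF Reach Any Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2023b) observed that networks collapsing to rotated or permuted copies of one simplex equiangular tight frame (ETF) can differ in test accuracy. They called this *non-conservative generalization* and suggested the optimization path as its cause. We determine how large the dependence on the path can be.

We study gradient flow for a deep backbone followed by a linear layer and an ETF head, with the backbone learning at a small relative rate $\varepsilon$. Our only intervention is to rotate the head rigidly along a closed path of arbitrarily small amplitude. For three or more classes and almost every initialization, such paths steer the linear layer arbitrarily close to *every* value that collapses the training set. The features stay nearly collapsed while the head moves, and they end exactly collapsed. For wide networks, two runs with the same data, initialization, final ETF, training features and margins can therefore have test errors arbitrarily close to $0$ and to $1$.

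Our paths have length and duration $O(1/\varepsilon)$, and we prove a matching lower bound. We also construct a single loop, independent of the data and the network, whose repetition makes all but two classes vanish from the test predictions.

## 1 Introduction

In the terminal phase of training, the last-layer features of a classifier tend to concentrate at the vertices of a simplex ETF. This phenomenon is called neural collapse (NC; Papyan et al., 2020). It determines the shape of the training features and leaves their orientation free.

Gao et al. (2023b) asked whether this freedom matters on test data. They placed a linear layer after a backbone, froze the head at different rotations and permutations of one ETF, and measured different test accuracies. Their explanation for permutations is that imperfect collapse leaves unequal pairwise margins, which change an upper bound on the error. In their Section 4.3 they suggest that the underlying cause is the optimization path, and they ask how the orientation of the ETF could be used to select a good path.

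Different upper bounds need not mean different errors, so the possible size of the effect was left open. We study it by taking the word *non-conservative* literally: we carry the ETF around a closed path and ask what has changed when it returns. A rotation of the head is a weak intervention. It alters no input, label or angle between classes, and it has at most $d(d-1)/2$ degrees of freedom in feature dimension $d$, however large the training set is. It is even a symmetry of the objective, since the linear layer can absorb it.

***Question 1: How far must the ETF travel before its path can affect the test predictions?***

Section 4.1 gives a lower bound. Suppose the backbone learns $\varepsilon$ times as fast as the linear layer. Then all paths of length or duration $o(1/\varepsilon)$ lead to asymptotically the same logits, whatever their speed and their endpoints.

***Question 2: Once the ETF may travel that far, how different can two networks with the same final ETF be?***

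Section 4.2 shows that they can be as different as the training data allow. Closed paths of length $O(1/\varepsilon)$ approximate every linear layer that collapses the training set. The proof finds two families of loops. One translates the part of the linear layer that the training set cannot see. The other makes that part precess at many different frequencies, which spreads a single translation to all directions.

Our contributions are the following.

- We prove that arbitrarily small closed rotations of the head can produce any test behavior while preserving collapse (Theorem 4.3 and Corollary 4.4). Consequently, no refinement of a bound based on the final ETF and the training margins can capture the full effect.
- We show that the required path length and training time are $\Theta(1/\varepsilon)$ (Theorems 4.1 and 4.3).
- We construct one loop that destroys generalization without any knowledge of the data or the network (Theorem 4.6).

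## 2 Related Work

**Neural Collapse.** With a penalty on the features, collapse is the global optimum of the unconstrained feature model (Zhu et al., 2021). It can also be induced by a prescribed ETF head, either frozen (Yang et al., 2022) or re-oriented during training (Markou et al., 2024). Hui et al. (2022) showed empirically that collapse on the training set need not extend to test data.

The effect of orientation was reported by Gao et al. (2023a; 2023b), and the first of these papers leaves the explanation for rotations open. Evron et al. (2023) studied the related effect of assigning classes to codewords. These works compare different final heads, whereas our runs share the final head.

**Path Dependence.** The basic mechanism is classical in robotics. Under pseudoinverse control, a closed motion of a redundant arm's tip need not return its joints to their starting position (Klein and Huang, 1983). The obstruction is a Lie bracket (Shamir and Yomdin, 1988). In learning, Lie brackets govern the equivalence of gradient flow with mirror descent (Li et al., 2022b) and the number of conservation laws (Marcotte et al., 2023). Li et al. (2022a) describe the drift along a manifold of minimizers that is caused by gradient noise.

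Experiments show that training can be misled by its initialization (Liu et al., 2020) or by the order of the data (Shumailov et al., 2021). They also show that cyclic perturbations of the weights leave memories (Kerr Winter and Janssen, 2026).

These works establish that paths can matter. We determine what can be reached when the only control is a rigid motion of the head, and at what cost. We know of no published result of this kind. Our tools include first-order averaging and the Kalman rank argument. The use of distinct precession frequencies is borrowed from ensemble control (Li and Khaneja, 2009).

## 3 Preliminary

There are $C\ge3$ classes, and the feature dimension is $d\ge C$. The training set $(x_i,y_i)_{i=1}^N$ contains every class. All norms are Euclidean or Frobenius.

**Definition 3.1 (Simplex ETF).** A matrix $M=[M_1,\dots,M_C]\in\mathbb R^{d\times C}$ is a simplex ETF if
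$$M^\top M=\tfrac{C}{C-1}\big(I-\tfrac1C\mathbf 1\mathbf 1^\top\big).$$

We fix such an $M$. Its column space $E$ has dimension $C-1<d$. Hence every other simplex ETF, including every permutation of $M$, equals $RM$ for some $R\in SO(d)$.

As in the experiments of Gao et al. (2023b), the feature of $x$ is $Ah(x;\theta)$, where $h(x;\theta)\in\mathbb R^m$ is a backbone and $A\in\mathbb R^{d\times m}$ is a linear layer. Put
$$H(\theta)=[h(x_1;\theta),\dots,h(x_N;\theta)],\qquad Z=[z_1,\dots,z_N]=AH(\theta).$$
With head $RM$, the objective is cross-entropy (CE) with a feature penalty $\mu>0$:
$$\mathcal L(Z;R)=\sum_{i=1}^N\Big(\mathrm{CE}\big((RM)^\top z_i,\,y_i\big)+\frac\mu2\|z_i\|^2\Big).$$

Each summand is strongly convex in $z_i$. For $R=I$, its minimizer is fixed by every orthogonal map that fixes $M_{y_i}$ and permutes the other columns. It is therefore $\rho M_{y_i}$ for some $\rho=\rho(C,\mu)$, and $\rho>0$ because the gradient at $0$ is $-M_{y_i}$. Thus the unique minimizer of $\mathcal L(\cdot\,;R)$ is
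$$Z=RU,\qquad U=\rho\,[M_{y_1},\dots,M_{y_N}].$$
We call this state *exact collapse*. In it, all pairwise margins equal $\rho C/(C-1)$.

**Definition 3.2 (Schedule).** A schedule is a continuous, piecewise smooth path $R:[0,\infty)\to SO(d)$ that is constant after some time $T$, its *duration*. Its *length* is $\ell=\int\|\dot R\|\,dt$. Training under the schedule is the flow
$$\dot A=-\nabla_A\mathcal L,\qquad \dot\theta=-\varepsilon\nabla_\theta\mathcal L,\qquad A(0)=0,\quad\theta(0)=\theta_0,\tag{1}$$
where $\mathcal L=\mathcal L(AH(\theta);R(t))$ and $0<\varepsilon\le1$.

Equivalently, one may use equal learning rates, scale the ETF by $\alpha=\varepsilon^{-1/2}$ and use the penalty $\mu\alpha^2$. Rescaling $A$ and time then gives (1). This is the output scaling of Chizat et al. (2019).

**Assumption 3.3 (Backbone).** The last layer of the backbone has $m\ge N$ neurons
$$h_j(x;\theta)=\sigma\big(\langle w_j,\psi(x;\theta')\rangle+b_j\big),\qquad \theta=\big(\theta',(w_j,b_j)_{j\le m}\big),$$
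where $\sigma$ is real analytic and not a polynomial. The map $\psi(x;\theta')\in\mathbb R^p$ is measurable in $x$ and continuous in $\theta'$. At the training inputs it is smooth near $\theta'_0$, and the points $\psi_i=\psi(x_i;\theta_0')$ are distinct.

For example, $\sigma$ may be GELU, SiLU, softplus or tanh. The earlier layers $\psi$ may have any depth. They may contain ReLUs, provided no training pre-activation is initially zero.

"Almost every initialization" refers to Lebesgue measure on $(w_j,b_j)_{j\le m}$, with $\theta_0'$ fixed. We write $\psi(x)=\psi(x;\theta_0')$. A *test distribution* $\mathcal P$ is any distribution of $(x,y)$ under which $\psi(x)\notin\{\psi_1,\dots,\psi_N\}$ almost surely.

## 4 Theoretical Results

**Notations.** When $H$ has rank $N$, put
$$K=H^\top H,\qquad H^+=K^{-1}H^\top,\qquad P=I-HH^+.$$
A subscript $0$ denotes the value at $\theta_0$. A *collapsed readout* is a matrix $A$ with $AH_0=U$. The collapsed readouts form an affine space of dimension $d(m-N)$, whose element of least norm is $G=UH_0^+$.

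### 4.1 Generalization Is Conservative along Short Paths

We first answer ***Question 1***. This result does not use the form of the backbone.

**Theorem 4.1 (Lower bound).** Suppose $H$ is smooth near $\theta_0$ and $H_0$ has rank $N$. There are $c_1,c_2>0$ such that the following holds for every $\varepsilon$ and every schedule with $\varepsilon(1+\min\{\ell,T\})\le c_1$. The flow (1) converges to an exactly collapsed network $(A_\infty,\theta_\infty)$, and
$$\|R(T)^\top A_\infty-G\|+\|\theta_\infty-\theta_0\|\le c_2\,\varepsilon\,\big(1+\min\{\ell,T\}\big).$$

The final logits are $M^\top R(T)^\top A_\infty h(x;\theta_\infty)$. Along short paths they are thus close to $M^\top Gh(x;\theta_0)$, which depends neither on the path nor on the final ETF.

**Remark 4.2 (A frozen head).** For a constant schedule, the map $A\mapsto RA$ carries the run with head $M$ to the run with head $RM$. The two runs have identical logits for every $\varepsilon$. If $A(0)$ were isotropic Gaussian, their logits would have identical laws. This is the usual rotation-invariance argument (compare Ng, 2004). In our model, the orientation of the ETF can therefore act only through its motion.

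### 4.2 Non-conservative Generalization along Closed Paths

We now answer ***Question 2***. Assumption 3.3 is in force throughout.

**Theorem 4.3 (Every collapsed readout is reachable).** The following holds for almost every initialization. For every collapsed readout $A^\star$ and every $\delta>0$, there are $c,\varepsilon_0,T_0>0$ such that each $\varepsilon<\varepsilon_0$ admits a schedule with these properties.

1. *The path is closed and small.* We have $R(t)=I$ for $t\le T_0$ and for $t\ge T$. Moreover, $\|R(t)-I\|\le\delta$ for all $t$, and $\ell,T\le c/\varepsilon$.
2. *Collapse persists.* We have $\|Z(t)-R(t)U\|\le\delta$ for $t\ge T_0$, and $\|\theta(t)-\theta_0\|\le\delta$ for all $t$.
3. *The target is reached.* The flow converges, $A_\infty H(\theta_\infty)=U$ exactly, and $\|A_\infty-A^\star\|\le\delta$.

For small $\delta$, the training accuracy is $100\%$ whenever the head is moving. If $\delta<\|A^\star-G\|$, Theorem 4.1 shows that the order $1/\varepsilon$ is optimal for both $\ell$ and $T$.

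**Corollary 4.4 (Any test behavior).** Draw $(w_j,b_j)_{j\ge1}$ independently from one everywhere positive density. Fix a test distribution $\mathcal P$, a measurable rule $y^\star:\mathbb R^p\to\{1,\dots,C\}$ and $\eta>0$. Almost surely, for all sufficiently large $m$, there are collapsed readouts $A_+$ and $A_-$ with
$$A_+A_+^\top=A_-A_-^\top$$
and with the following property. For sufficiently small $\delta$, the network that Theorem 4.3 produces for $A_+$ predicts $y^\star(\psi(x))$ with probability at least $1-\eta$. The network it produces for $A_-$ does so with probability at most $\eta$.

**Remark 4.5 (The limit of explanations by margins).** Suppose the true label is a function of $\psi(x)$, and let $y^\star$ be that function. The two networks then have test errors at most $\eta$ and at least $1-\eta$. If $\psi(x)$ has no atoms, other choices of $y^\star$ approximate every intermediate error.

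The two networks have exactly the same head, training features, training loss and pairwise margins. Their backbone weights and the singular values of their linear layers agree to within $2\delta$. The bounds in Theorems 4.4, 4.8 and 4.10 of Gao et al. (2023b) depend on the trained network only through its head and training margins. Any valid error bound of that form, over a class containing both networks, is at least $1-\eta$ for both.

The schedule in Theorem 4.3 depends on the data and on the target. No such information is needed to choose a harmful loop.

**Theorem 4.6 (One loop for all problems).** For every $\delta>0$ there is a loop $\gamma$ in $SO(d)$, based at $I$ and staying within $\delta$ of $I$, that depends only on $M$ and $\delta$ and has the following property.

Take any training set, any backbone with $m>N$, any test distribution and any $\eta>0$. For almost every initialization there are $t_*,\tau,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$. Rest at $I$ for time $\tau$, traverse $\gamma$ a total of $\lfloor t_*/\varepsilon\rfloor$ times with period $\tau$, and then rest again. Then property 2 of Theorem 4.3 holds with $T_0=\tau$, the flow converges to exact collapse, and the limit network predicts class $1$ or class $2$ with probability at least $1-\eta$.

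In particular, its test accuracy on balanced classes is at most $2/C+\eta$.

### 4.3 Discussions

**The mechanism.** The component $X=AP$ has no effect on the training features. One slow loop changes it by order $\varepsilon$. Appendix B constructs loops whose leading effects are
$$X\mapsto X+\varepsilon\,eq^\top\qquad\text{and}\qquad X\mapsto X+\varepsilon\,\Omega XQ.$$
Here $e\in\mathbb R^d$ and the antisymmetric matrix $\Omega$ can be chosen freely. The vector $q$ and the positive semidefinite matrix $Q$ are determined by the backbone. We prove that the vectors $Q^kq$ almost always span all directions invisible to the training set.

The first family of loops spins the ETF inside its own span, which requires $C\ge3$. Both effects vanish when the backbone is frozen. Thus the linearized network is exactly conservative, although the true backbone stays arbitrarily close to its initialization in our construction.

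**Scope.** Theorem 4.3 describes what a path can do. It is not a learning algorithm, since steering toward a good classifier requires knowing one. The constants depend on the instance, and only the order in $\varepsilon$ is shown to be sharp. We treat gradient flow with a feature penalty and small $\varepsilon$, without weight decay or mini-batch noise.

For other backbones, such as those ending in a ReLU, suppose only that $H$ is smooth near $\theta_0$ and has rank $N$. The same proof then reaches every target $G+\sum_k e_k(Q^kq)^\top$. We do not claim that these exhaust the collapsed readouts.

## 5 Conclusion

In the model studied here, the final simplex ETF places no restriction on the test error. Paths of length $o(1/\varepsilon)$ have no asymptotic effect on the logits. Closed paths of length $O(1/\varepsilon)$ and arbitrarily small amplitude approximate every collapsed readout. The path dependence suggested by Gao et al. can therefore be total, even when collapse is exact and all margins are equal.

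## Statement

This paper is theoretical and reports no experiments. All proofs are in the appendices.

## A Proof of Theorem 4.1

In the appendices, $c$ and the constants in $O(\cdot)$ may change from line to line. They never depend on $\varepsilon$.

Fix a closed ball $\mathcal B$ centered at $\theta_0$, in a neighborhood of which $H$ is smooth and $K\succeq\kappa I$ for some $\kappa>0$. Write $H'[a]$ for the derivative of $H$ in direction $a$, and $H'^*$ for the adjoint of this linear map. Put
$$\Gamma=-\nabla_Z\mathcal L,\qquad X=AP,\qquad s=(X,\theta),$$
so that $A=X+ZH^+$. The flow (1) gives
$$\dot A=\Gamma H^\top,\qquad \dot\theta=\varepsilon H'^*[A^\top\Gamma],\qquad \dot Z=\Gamma K+AH'[\dot\theta].\tag{2}$$
We have $\dot AP=0$ and $\dot P=-PH'[\dot\theta]H^+-(H^+)^\top H'[\dot\theta]^\top P$. Therefore
$$\dot X=-XH'[\dot\theta]H^+-ZK^{-1}H'[\dot\theta]^\top P.\tag{3}$$

**Lemma A.1 (Tracking).** Fix $r>0$ and let $\mathcal K=\{\|X\|\le r\}\times\mathcal B$. There are $c,c_0>0$, independent of the schedule, such that the following holds until $s$ leaves $\mathcal K$. We have $\|A\|+\|Z\|+\|\Gamma\|+\|\dot s\|/\varepsilon\le c$, and for $0\le t_0\le t$,
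$$\|Z-RU\|+\|\Gamma\|+\|\dot Z\|+\frac{\|\dot s\|}{\varepsilon}\le c\,e^{-c_0(t-t_0)}+c\int_{t_0}^te^{-c_0(t-t')}\|\dot R(t')\|\,dt',\tag{4}$$
where the left side is evaluated at time $t$.

*Proof.* The CE gradient of each sample has norm at most $2$. Hence
$$\tfrac12\tfrac{d}{dt}\|A\|^2=\langle Z,\Gamma\rangle\le-\mu\|Z\|^2+2\sqrt N\|Z\|.$$
Since $\|A\|\le r+\|Z\|/\sqrt\kappa$, this derivative is negative whenever $\|A\|>r+2\sqrt N/(\mu\sqrt\kappa)$. So $A$ is bounded, and then so are $Z$ and $\Gamma$. By (2) and (3),
$$\|\dot Z\|+\|\dot s\|/\varepsilon\le c\|\Gamma\|.$$

Let $\mathcal E=\mathcal L(Z;R)-\mathcal L(U;I)$ be the excess loss. The Hessian of $\mathcal L$ in $Z$ lies between $\mu I$ and $(\mu+2)I$. Thus $\sqrt{\mathcal E}$, $\|\Gamma\|$ and $\|Z-RU\|$ are within constant factors of each other. Using $\mathcal L(Z;R)=\mathcal L(R^\top Z;I)$, we get
$$\dot{\mathcal E}\le-\|\Gamma H^\top\|^2+\|\Gamma\|\,\|Z\|\,\|\dot R\|\le-2c_0\mathcal E+c\sqrt{\mathcal E}\,\|\dot R\|.$$
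Apply Grönwall's inequality to $\sqrt{\mathcal E+\beta}$ and let $\beta\downarrow0$. As $\mathcal E(t_0)$ is bounded, this gives (4). ∎

*Proof of Theorem 4.1.* Take $r=1$. Integrating (4) with $t_0=0$ shows that $s$ travels a distance at most $c\varepsilon(1+\ell)$ before leaving $\mathcal K$. Using $\|\dot s\|\le c\varepsilon$ up to time $T$, and (4) with $t_0=T$ afterwards, bounds the same distance by $c\varepsilon(1+T)$.

If $c_1$ is small, $s$ therefore never reaches the boundary of $\mathcal K$. The flow exists for all time, $s$ converges, and $Z\to R(T)U$ by (4). Finally,
$$R(T)^\top A_\infty-G=R(T)^\top X_\infty+U\big(H(\theta_\infty)^+-H_0^+\big),$$
and $H^+$ is Lipschitz on $\mathcal B$. ∎

## B Proof of Theorem 4.3

Sections B.1–B.3 use only that $H$ is smooth near $\theta_0$ and has rank $N$.

### B.1 The effect of a loop

For $s=(X,\theta)\in\mathbb R^{d\times m}\times\mathcal B$ and $Z,W\in\mathbb R^{d\times N}$, define
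$$\begin{aligned}a&=H'^*\big[(X+ZH^+)^\top WK^{-1}\big],\\ \omega(s,Z)[W]&=\big(-XH'[a]H^+-ZK^{-1}H'[a]^\top P,\ \ a\big).\end{aligned}\tag{5}$$
This expression is smooth in $s$, linear in $W$, and polynomial of degree at most two in $Z$. While $s\in\mathcal K$, equations (2) and (3) give
$$\dot s=\varepsilon\,\omega(s,Z)[\Gamma K]=\varepsilon\,\omega(s,Z)[\dot Z]+O(\varepsilon^2\|\Gamma\|).\tag{6}$$
For a closed piecewise smooth path $\gamma$ in $O(d)$, define the vector field
$$F_\gamma(s)=\oint\omega\big(s,\gamma(t)U\big)\big[\dot\gamma(t)U\big]\,dt.$$
A *loop* means such a path in $SO(d)$ that starts and ends at $I$, parametrized by $[0,1]$.

**Lemma B.1 (Averaging).** Fix finitely many loops $\gamma_k$ and times $t_k>0$. Let $\bar s$ start at $(0,\theta_0)$ and follow the fields $F_{\gamma_k}$ in order, for the times $t_k$. Suppose $\bar s$ exists and its second component stays equal to $\theta_0$.

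Consider the schedule that rests at $I$ for time $\tau$, then runs each $\gamma_k$ in order $\lfloor t_k/\varepsilon\rfloor$ times with period $\tau$, and then rests at $I$. For all large $\tau$ and small $\varepsilon$, the following hold with constants independent of both.

- The state $s(t)$ stays within $O(\varepsilon+1/\tau)$ of the curve $\bar s$, and converges to a point within that distance of its endpoint.
- We have $\|Z-RU\|=O(1/\tau)$ for $t\ge\tau$, and $Z\to U$.

*Proof.* Choose $\mathcal K$ to contain $\bar s$ in its interior, and argue up to the first exit of $s$ from $\mathcal K$. Since $\|\dot R\|=O(1/\tau)$, the left side of (4) is $O(1/\tau)$ for $t\ge\tau$.

Consider one traversal of $\gamma_k$, starting from the state $s_j$, and put $\bar Z=RU$. During this traversal, $\int(\|\Gamma\|+\|\dot Z\|)\,dt=O(1)$, $s=s_j+O(\varepsilon)$ and $Z=\bar Z+O(1/\tau)$. By (6), the state at its end satisfies
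$$s_{j+1}-s_j=\varepsilon\int\omega(s_j,\bar Z)[\dot Z]\,dt+O(\varepsilon^2+\varepsilon/\tau).$$
The operator $\omega(s_j,\bar Z(t))$ is bounded and has total variation $O(1)$ over the traversal. Integration by parts therefore gives
$$\int\omega(s_j,\bar Z)[\dot Z-\dot{\bar Z}]\,dt=O(1/\tau).$$
Hence
$$s_{j+1}=s_j+\varepsilon F_{\gamma_k}(s_j)+O(\varepsilon^2+\varepsilon/\tau).$$

The time-$\varepsilon$ flow of $F_{\gamma_k}$ satisfies the same relation with error $O(\varepsilon^2)$, and $F_{\gamma_k}$ is Lipschitz on $\mathcal K$. So the distance $d_j$ from $s_j$ to the corresponding point of $\bar s$ obeys
$$d_{j+1}\le(1+c\varepsilon)d_j+c\varepsilon(\varepsilon+1/\tau).$$
Each rounding of $t_k/\varepsilon$ adds $O(\varepsilon)$ to this distance. By (4), so does each of the two rests. There are $O(1/\varepsilon)$ traversals, so the distance remains $O(\varepsilon+1/\tau)$.

For large $\tau$ and small $\varepsilon$, the state therefore never leaves $\mathcal K$. Convergence follows from (4) with $t_0=T$. ∎

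### B.2 Small loops imitate large ones

Fix orthonormal vectors $u,v\in E$ and a unit vector $n\perp E$, depending only on $M$. This is possible because $C\ge3$ and $d\ge C$.

**Lemma B.2.** Let $\gamma_k$ be finitely many closed piecewise smooth paths in $O(d)$, let $\beta_k\in\mathbb R$, and let $\delta>0$. There is a loop $\gamma$ within $\delta$ of $I$ such that $F_\gamma=\sum_k\beta_kF_{\gamma_k}$. It can be chosen independently of the training set and the network.

*Proof.* Right multiplication by $I-2nn^\top$ changes the sign of the determinant and leaves $\gamma_kU$ unchanged. So we may assume that every $\gamma_k$ lies in $SO(d)$. By (5), $F_\gamma$ is a linear function of the finite-dimensional tensor
$$\mathcal I(\gamma)=\Big(\oint\gamma\otimes d\gamma,\ \oint\gamma\otimes\gamma\otimes d\gamma\Big).$$
It suffices to find a small loop with $\mathcal I(\gamma)=\sum_k\beta_k\mathcal I(\gamma_k)$, a problem that involves neither the data nor the network.

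Let $\mathcal N$ be the image under $\exp$ of an open ball around $0$ in $\mathfrak{so}(d)$. Take the ball small enough that $\exp$ is a diffeomorphism on it and $\mathcal N$ lies within $\delta$ of $I$. Let $\mathcal G$ be the set of tensors of loops in $\mathcal N$, and let $\mathcal W$ be its linear span. Concatenation and reversal show that $\mathcal G$ is an additive group.

We first show that $\mathcal G=\mathcal W$, which is an elementary case of a theorem of Yamabe (1950). For a loop $\gamma=\exp\zeta$ in $\mathcal N$, the map $r\mapsto\mathcal I(\exp(r\zeta))$, $r\in[0,1]$, is a smooth curve in $\mathcal G$ from $0$ to $\mathcal I(\gamma)$. The velocities of these curves at interior points therefore span $\mathcal W$. Choose curves $f_i$ and interior points at which their velocities form a basis. By the inverse function theorem, the image of $(r_i)\mapsto\sum_if_i(r_i)$ contains an open subset of $\mathcal W$. A subgroup of $\mathcal W$ with nonempty interior is all of $\mathcal W$.

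It remains to show that $\mathcal W$ contains $\mathcal I(\gamma)$ for every closed path in $SO(d)$. A linear functional of $\mathcal I(\gamma)$ has the form $\oint_\gamma\vartheta$ for a polynomial one-form $\vartheta$ on $SO(d)$. If the functional vanishes on $\mathcal W$, then $\vartheta$ is exact on $\mathcal N$, so $d\vartheta=0$ there. By analyticity, $d\vartheta=0$ on all of $SO(d)$. For $d\ge3$ the fundamental group of $SO(d)$ is finite, so $\vartheta$ is exact. The functional thus vanishes on all closed paths. ∎

### B.3 Translation and precession

From now on, $H$, $H'$, $K$ and $P$ are evaluated at $\theta_0$. Define vectors $\lambda_u,g_u$ and a linear map $J_u$ by
$$\lambda_u=K^{-1}U^\top u,\qquad g_u=H\lambda_u,\qquad J_ua=H'[a]\lambda_u,$$
and define $\lambda_v,g_v,J_v$ in the same way. Note that $H'^*[g\lambda_u^\top]=J_u^\top g$ for every $g\in\mathbb R^m$. Put
$$V=J_u^\top g_v-J_v^\top g_u,\qquad q=PJ_uV,\qquad Q=PJ_uJ_u^\top P,$$
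and let $\mathcal S=\{(X,\theta_0):X=XP\}$.

**Lemma B.3.** Let $\delta>0$, let $e\in\mathbb R^d$, and let $\Omega\in\mathbb R^{d\times d}$ be antisymmetric. There are two loops within $\delta$ of $I$, depending only on $M,\delta,e,\Omega$, whose fields on $\mathcal S$ are
$$(eq^\top,\,0)\qquad\text{and}\qquad(\Omega XQ,\,0).$$

*Proof.* By Lemma B.2, it suffices to obtain these fields as linear combinations, with paths and coefficients independent of the data. Along a closed path $Z=\gamma U$, take $W=\dot Z$ in (5) and split $a=a_1+a_2$, where
$$a_1=H'^*[X^\top\dot ZK^{-1}],\qquad a_2=H'^*[HK^{-1}Z^\top\dot ZK^{-1}].$$
We always have $\oint a_1\,dt=0$. Write $\xi_{uv}=vu^\top-uv^\top$, and define $\xi_{un},\xi_{vn}$ likewise. Since $n^\top U=0$,
$$U^\top\xi_{un}U=U^\top\xi_{vn}U=0.\tag{7}$$

*Translation.* Let $\gamma$ start at $I$ and solve $\dot\gamma=\gamma\xi$, with $\xi$ equal to $\xi_{uv}$, $\xi_{un}$ and $\xi_{vn}$ in turn, each for time $\pi$. These three half-turns reverse each of $u,v,n$ twice, so $\gamma$ is closed.

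Let $S\in O(d)$. Along $S\gamma$ we have $Z^\top\dot Z=U^\top\xi U$. On the first leg,
$$a_2=H'^*[g_v\lambda_u^\top-g_u\lambda_v^\top]=V.$$
On the other two legs, $a_2=0$ by (7).

Replacing $S$ by $-S$ reverses the signs of $Z$ and $a_1$ and preserves $a_2$. Every term of (5) therefore cancels in $F_{S\gamma}-F_{-S\gamma}$ or integrates to zero, except the term containing both $Z$ and $a_2$. This gives
$$F_{S\gamma}-F_{-S\gamma}=\big(-2SL\,UK^{-1}H'[V]^\top P,\ 0\big),$$
where
$$L=\int_0^\pi \exp(t\xi_{uv})\,dt=\pi(I-uu^\top-vv^\top)+2\xi_{uv}.$$
The matrix $L$ is invertible, and $O(d)$ spans $\mathbb R^{d\times d}$. So some linear combination of the matrices $-2SL$ equals $eu^\top$. The corresponding field has first component
$$eu^\top UK^{-1}H'[V]^\top P=e(PJ_uV)^\top=eq^\top.$$

*Precession.* Take the path $S\exp(t\xi_{un})$ for $t\in[0,2\pi]$. Then
$$Z=S\big(U+z(t)u^\top U\big),\qquad z(t)=(\cos t-1)u+(\sin t)n.$$
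By (7), $a_2=0$. Thus $a=a_1=J_u^\top X^\top S\dot z$, and $\oint a\,dt=0$. The second component of the field vanishes. In the first component only the nonconstant part of $Z$ contributes, and it gives
$$-\oint Sz\,(J_ua)^\top P\,dt=-S\Big(\oint z\dot z^\top dt\Big)S^\top XJ_uJ_u^\top P=\pi\,S\xi_{un}S^\top XQ.$$
Here we used $\oint z\dot z^\top dt=-\pi\xi_{un}$ and $X=XP$. The matrices $S\xi_{un}S^\top$ span all antisymmetric matrices. ∎

### B.4 The rank condition holds almost everywhere

We need a standard fact.

**Lemma B.4.** Let $\chi_i\in\mathbb R^p$ be finitely many distinct points, and let $\zeta_i\in\mathbb R$ be not all zero. Then $\sum_i\zeta_i\sigma(\langle w,\chi_i\rangle+b)\ne0$ for almost every $(w,b)$.

*Proof.* The function is analytic, so it suffices to show that it is not identically zero. Suppose it is, and choose $w$ such that the numbers $t_i=\langle w,\chi_i\rangle$ are distinct. Differentiate $\sum_i\zeta_i\sigma(rt_i+b)$ a total of $k$ times at $r=0$, and choose $b$ with $\sigma^{(k)}(b)\neq0$. This gives $\sum_i\zeta_it_i^k=0$ for every $k\ge0$, which forces $\zeta=0$. ∎

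**Lemma B.5.** Under Assumption 3.3, the following hold.

(a) For almost every initialization, $H$ has rank $N$, and $q,Qq,\dots,Q^{m-N-1}q$ span the range of $P$.

(b) If $m>N$ and $\psi(x)\notin\{\psi_1,\dots,\psi_N\}$, then $q^\top h(x;\theta_0)\ne0$ for almost every initialization.

*Proof.* The function $\det K$ is analytic in $(w_j,b_j)_{j\le m}$. After multiplication by a power of $\det K$, so are $q^\top h(x;\theta_0)$ and the Gram determinant of the vectors in (a). It therefore suffices to exhibit one initialization for each claim.

Let $\varphi_j\in\mathbb R^N$ be the $j$-th row of $H$, and let $\Psi\in\mathbb R^{(p+1)\times N}$ have columns $(\psi_i,1)$. Let $r$ be a nonconstant row of $\Psi$. Put $Y_u=U^\top u$ and $Y_v=U^\top v$. Every class occurs in the training set and the columns of $M$ sum to zero, so each of the spaces
$$\operatorname{span}(\mathbf 1,Y_u),\qquad\operatorname{span}(\mathbf 1,r),\qquad\operatorname{span}(Y_u,Y_v)$$
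has dimension two.

*Step 1: all neurons but the first.* By Lemma B.4, a neuron can be chosen so that its row avoids any finite union of proper subspaces. Choose neurons $2,\dots,N-1$ one at a time so that $\mathcal V=\operatorname{span}(\varphi_2,\dots,\varphi_{N-1})$ is a complement of each of the three planes above. Let $\nu$ be a unit normal to $\mathcal V+\operatorname{span}(\mathbf 1)$. Then
$$\nu^\top Y_u\ne0,\qquad\Psi\nu\neq0.$$

For $j=N,\dots,m$, put $w_j=0$. Choose the biases so that $\sigma(b_j)\neq0$ and the numbers $\sigma'(b_j)^2$ are distinct. This is possible because $(\sigma')^2$ is analytic and nonconstant. We call these the *constant neurons*.

*Step 2: the first neuron.* By Lemma B.4, we can let $(w_1,b_1)\to(0,0)$ along a sequence on which $\nu^\top\varphi_1\ne0$. Along this sequence, $\mathbf 1,\varphi_1,\dots,\varphi_{N-1}$ is a basis of $\mathbb R^N$, so $H$ has rank $N$. Moreover,
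$$K\to K_*=\sum_{j=2}^{N-1}\varphi_j\varphi_j^\top+c_*\mathbf 1\mathbf 1^\top,\qquad c_*>0,\qquad\ker K_*=\operatorname{span}(\nu).$$
Put
$$\beta_u=\mathbf 1^\top\lambda_u,\qquad\beta_v=\mathbf 1^\top\lambda_v,\qquad\tilde\lambda=\beta_v\lambda_u-\beta_u\lambda_v.$$

We check that $\tilde\lambda\neq0$. Let $z=K^{-1}\mathbf 1$. Expanding $Kz=\mathbf 1$ in the basis above shows that $z\perp\mathcal V$. The numbers $\beta_u=z^\top Y_u$ and $\beta_v=z^\top Y_v$ therefore cannot both vanish. As $\lambda_u$ and $\lambda_v$ are linearly independent, $\tilde\lambda\ne0$.

Any limit point $\lambda$ of $\lambda_u/\|\lambda_u\|$ satisfies
$$K_*\lambda\in\operatorname{span}(Y_u)\cap\nu^\perp=\{0\}.$$
Any limit point $\lambda$ of $\tilde\lambda/\|\tilde\lambda\|$ is orthogonal to $\mathbf 1$, and so satisfies
$$K_*\lambda\in\operatorname{span}(Y_u,Y_v)\cap\mathcal V=\{0\}.$$
In both cases $\lambda=\pm\nu$. Since $\Psi\nu\ne0$, we can fix the first neuron far enough along the sequence that
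$$\chi:=\langle\Psi\lambda_u,\Psi\tilde\lambda\rangle\neq0.$$

*Step 3: computing $q$ and $Q$.* Let $\bar\sigma=(\sigma(b_j))_{j\ge N}$ and $\Delta=\operatorname{diag}(\sigma'(b_j)^2)_{j\ge N}$. The range of $P$ is $\ker H^\top$. It consists of the vectors that are supported on the constant neurons and orthogonal to $\bar\sigma$. We identify it with $\bar\sigma^\perp\subset\mathbb R^{m-N+1}$.

A constant neuron has zero derivative in $\theta'$, because $w_j=0$. So for $j\ge N$, row $j$ of $J_u$ equals $\sigma'(b_j)\Psi\lambda_u$ in the coordinates $(w_j,b_j)$ and vanishes elsewhere. All other rows vanish in those coordinates. The analogous statement holds for $J_v$. Also $(g_u)_j=\sigma(b_j)\beta_u$ and $(g_v)_j=\sigma(b_j)\beta_v$. Therefore $(J_uV)_j=\chi\,\sigma'(b_j)^2\sigma(b_j)$ for $j\ge N$, and
$$q=\chi\,P\Delta\bar\sigma,\qquad Q=\|\Psi\lambda_u\|^2\,P\Delta P.$$
Both scalar factors are nonzero. By induction on $k$,
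$$\operatorname{span}(\bar\sigma,q,\dots,Q^{k-1}q)=\operatorname{span}(\bar\sigma,\Delta\bar\sigma,\dots,\Delta^k\bar\sigma).$$
For $k=m-N$, the right side is all of $\mathbb R^{m-N+1}$ by the Vandermonde determinant. This proves (a).

*Step 4: a test point.* Let $m>N$, and let $j$ be the constant neuron with the largest $\Delta_{jj}$. Then
$$q_j=\chi\,\sigma(b_j)\Big(\Delta_{jj}-\frac{\bar\sigma^\top\Delta\bar\sigma}{\|\bar\sigma\|^2}\Big)\ne0.$$
Since $\mathbf 1,\varphi_1,\dots,\varphi_{N-1}$ is a basis, there is $\zeta\in\mathbb R^N$ with $\mathbf 1^\top\zeta=1$ and $\varphi_l^\top\zeta=h_l(x;\theta_0)$ for all $l<N$. Thus $h(x;\theta_0)=H\zeta$.

Now perturb neuron $j$ alone, keeping $\zeta$ fixed. Since $q^\top H=0$,
$$q^\top h(x;\theta_0)=q_j\Big(h_j(x;\theta_0)-\sum_i\zeta_ih_j(x_i;\theta_0)\Big).$$
For small perturbations, $H$ keeps rank $N$ and $q_j$ stays nonzero. The bracket is nonzero for almost every perturbation, by Lemma B.4. This proves (b). ∎

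### B.5 Completing the proof

Fix an initialization that satisfies Lemma B.5(a). The fields of Lemma B.3 are affine on $\mathcal S$ and tangent to it, so their flows exist for all time and preserve $\mathcal S$. This family of fields is also closed under negation.

Let $\mathcal T$ be the set of matrices $Y$ for which the translation $X\mapsto X+Y$ of $\mathcal S$ is a finite composition of these flows. It is an additive group.

Write $\mathcal D X=\Omega XQ$. Conjugating a translation by a precession gives
$$X\mapsto \exp(t\mathcal D)\big(\exp(-t\mathcal D)X+eq^\top\big)=X+\exp(t\mathcal D)(eq^\top).$$
Because $e$ can be rescaled, $\mathcal T$ contains the linear span of all the matrices $\exp(t\mathcal D)(eq^\top)$. This span is finite-dimensional, so it contains their derivatives at $t=0$, which are
$$\Omega^ke\,(Q^kq)^\top,\qquad k\ge0.$$
For each $k$, every vector of $\mathbb R^d$ has the form $\Omega^ke$: take $\Omega$ to generate the rotations of a plane containing that vector. By Lemma B.5(a), $\mathcal T$ therefore contains every $Y$ with $Y=YP$.

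In particular, $A^\star-G\in\mathcal T$. So finitely many of these flows carry $(0,\theta_0)$ to $(A^\star-G,\theta_0)$ inside $\mathcal S$. Apply Lemma B.1 to the corresponding loops. The flow (1) converges with $Z_\infty=U$, and
$$A_\infty=X_\infty+UH(\theta_\infty)^+=A^\star+O(\varepsilon+1/\tau).$$
Fix $T_0=\tau$ large and $\varepsilon_0$ small, so that this error and those in Lemma B.1 are at most $\delta$. The schedule consists of $O(1/\varepsilon)$ traversals of fixed loops with a fixed period. Hence $\ell,T=O(1/\varepsilon)$. ∎

## C Proof of Corollary 4.4

We use the theorem of Leshno et al. (1993). It states that if $\sigma$ is continuous and not a polynomial, then the functions $\sigma(\langle w,\cdot\rangle+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^p$.

Almost surely, the sequence $(w_j,b_j)$ is dense in $\mathbb R^{p+1}$, so the sampled neurons also have dense span. Almost surely, Lemma B.5(a) also holds for every $m\ge N$. In particular, the first $N$ neurons can interpolate arbitrary values at $\psi_1,\dots,\psi_N$.

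For each class $y$, choose a compact set
$$S_y\subset(y^\star)^{-1}(y)\setminus\{\psi_1,\dots,\psi_N\},$$
in such a way that $\psi(x)\in\bigcup_yS_y$ with probability at least $1-\eta/2$. The function equal to $M_y$ on $S_y$ and to $0$ at every $\psi_i$ is continuous on the union of these disjoint compact sets.

Approximate this function uniformly with finitely many sampled neurons. Then use the first $N$ neurons to correct the values at the $\psi_i$ to zero. The correction is at most a fixed multiple of the approximation error. For every sufficiently large $m$, padding with zero columns now gives $X\in\mathbb R^{d\times m}$ with
$$XH_0=0,\qquad\|Xh(x;\theta_0)-M_y\|\le\tfrac14\quad\text{whenever }\psi(x)\in S_y.$$
For such $x$ and every $y'\ne y$,
$$\langle M_y-M_{y'},Xh(x;\theta_0)\rangle\ge\tfrac C{C-1}-\tfrac12>\tfrac12.$$

Put $A_\pm=G\pm tX$. Both are collapsed readouts. Since $GX^\top=0$, both satisfy $A_\pm A_\pm^\top=GG^\top+t^2XX^\top$. The vector $Gh(x;\theta_0)$ is bounded for $\psi(x)\in\bigcup_yS_y$. So for large $t$ and all $x$ with $\psi(x)\in S_y$, logit $y$ is strictly the largest under $A_+$ and strictly the smallest under $A_-$.

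For each such $x$, these strict inequalities eventually hold along any sequence of parameters tending to $(A_\pm,\theta_0)$. By dominated convergence, there is a neighborhood of $(A_\pm,\theta_0)$ in which every network satisfies them with probability at least $1-\eta$. For small $\delta$, the limit given by Theorem 4.3 lies in this neighborhood. ∎

## D Proof of Theorem 4.6

Let $e=M_1-M_2$, and let $\gamma$ be the translation loop of Lemma B.3. It depends only on $M$ and $\delta$. Following $F_\gamma$ for time $t$ leads from $(0,\theta_0)$ to $(teq^\top,\theta_0)$, which corresponds to the readout $G+teq^\top$. Its logits are
$$M^\top Gh(x;\theta_0)+t\,\frac{C}{C-1}\,\big(q^\top h(x;\theta_0)\big)\,(1,-1,0,\dots,0)^\top.$$

By Lemma B.5(b) and Fubini's theorem, for almost every initialization we have $q^\top h(x;\theta_0)\neq0$ for $\mathcal P$-almost every $x$. For each such $x$ and all large $t$, the strictly largest logit is that of class $1$ or class $2$. Choose $t_*$ so that this holds at $t=t_*$ with probability at least $1-\eta/2$.

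As in Appendix C, it holds with probability at least $1-\eta$ for every network in some neighborhood of $(G+t_*eq^\top,\theta_0)$. For large $\tau$ and small $\varepsilon$, Lemma B.1 places the limit of the flow in that neighborhood. The same lemma gives exact collapse in the limit and property 2 of Theorem 4.3. ∎
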